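# Recovering Tree-Structured Models with Vector-Valued States via Convex Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Saunderson, Chandrasekaran, Parrilo and Willsky showed that a semidefinite program recovers a multiscale autoregressive process from its leaf covariance if all states are scalar and the gains at each vertex are balanced. We remove the restriction to scalar states. The same balance inequality, written with matrix absolute values in a canonical basis, guarantees recovery for arbitrary state dimensions. It contains both the scalar condition and the later condition of coherence less than 1/2, and it can hold when the coherence is arbitrarily close to one. We also determine how large the states of a typical recoverable model can be. If the gains are uniformly random and the children of a vertex have dimensions $n_1,\dots,n_q$, the limit for the dimension of that vertex is $\sum_i n_i-\Theta\big((\sum_i n_i^2)^{1/2}\big)$, with universal constants.**

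## I. Introduction

A multiscale autoregressive (MAR) process is a Gaussian state space model whose dynamics run from the root of a tree to its leaves. Usually only the leaves are observed. The latent state at a vertex carries all the dependence between the subtrees below it, so vector-valued states are needed to model any but the simplest correlations. Their dimensions are rarely known in advance.

Saunderson, Chandrasekaran, Parrilo and Willsky [1] observed that the leaf covariance is a sum of block diagonal matrices, one for each scale, whose blocks have the state dimensions as their ranks. They proposed a semidefinite program (SDP), recalled in Sec. III, to find this decomposition.

*Definition 1:* The SDP *recovers* an MAR process if the true decomposition of the leaf covariance is its unique optimal point.

The main theorem of [1] guarantees recovery when all states are scalar and, at each vertex, no child has a gain larger in magnitude than those of its siblings combined. We improve this theorem in two ways.

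1) Thm. 1 proves recovery for arbitrary state dimensions under a matrix version of the same balance condition. The condition is also necessary at every vertex that has a scalar state or two children.

2) Thm. 4 treats uniformly random gains. Let $d_v$ be the total dimension of the children of $v$ minus the dimension of $v$, and let $N_v$ be the sum of the squared dimensions of the children. Recovery fails almost surely if some $d_v\le\sqrt{N_v}$. If all $d_v\ge C_0\sqrt{N_v}$, it fails with probability at most $\sum_v e^{-c\sqrt{d_v}}$.

The analysis in [1] reduces recovery to the existence of a certificate at each vertex. For scalar states, the existence of this certificate was characterized by Ledermann [4] and by Delorme and Poljak [5]. Deterministic conditions for trees were also studied in Saunderson's thesis [2]. The strongest simple condition we know for vector-valued states combines [1, Lem. 1] with [3, Sec. 5], and requires coherence less than $1/2$ at every vertex. That condition does not contain the scalar theorem, since a balanced vector can have coherence close to one. Thm. 1 contains both.

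When the children are scalar and the gains are random, finding a certificate amounts to fitting an ellipsoid to Gaussian points. The threshold for that problem was found up to a constant in [6]–[8], and sharply in [9]–[11], where it is $d_v\sim2\sqrt{N_v}$. These results do not cover a vertex with vector-valued children, for which an ellipsoid must be fitted to whole subspaces. The coherence condition applies there, but only if the parent has less than half the total dimension of its children. Thm. 4 gives the correct order of $d_v$ for every choice of child dimensions. It does not give the sharp constant.

Secs. II and III describe the model and the SDP. Sec. IV proves the deterministic result and compares it with the earlier conditions. Sec. V proves the result for random models.

## II. Preliminaries

### A. Trees and Matrices

We follow the notation of [1]. The tree is rooted, $\mathcal V_s$ is the set of vertices at distance $s$ from the root, and the leaves form $\mathcal V_t$. The parent of $v$ is $\mathcal Pv$, and its set of children is $\mathcal Cv$.

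For a matrix $B$, we write $\|B\|$ for the spectral norm, $\|B\|_F$ for the Frobenius norm, and $|B|=(B^TB)^{1/2}$. We put $\sigma_{\min}(B)=\min_{\|x\|=1}\|Bx\|$. An *isometry* is a matrix with orthonormal columns.

### B. Multiscale Autoregressive Models

The states $x_v\in\mathbb R^{n_v}$, with $n_v\ge1$, satisfy
$$x_v=A_vx_{\mathcal Pv}+w_v,$$
and $x_v=w_v$ at the root. The $w_v\sim\mathcal N(0,Q_v)$ are independent, with $Q_v\succ0$.

For a non-leaf vertex $v$, let $A_{\mathcal Cv}$ be the matrix obtained by stacking the $A_u$, $u\in\mathcal Cv$. We assume that it has full column rank, since otherwise part of $x_v$ has no effect on the leaves. Working up from the leaves and replacing $x_v$ by $|A_{\mathcal Cv}|x_v$, we may then assume that
$$A_{\mathcal Cv}^TA_{\mathcal Cv}=I\quad\text{for every non-leaf }v.\tag{1}$$
This fixes each latent state up to an orthogonal transformation, which affects none of our conditions. All conditions on the gains refer to these coordinates. We read the scalar condition of [1] in the same way, because it is not invariant under rescaling the latent states.

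## III. Covariance Decompositions and the SDP

Put $H_v=I$ at the leaves. At the other vertices put
$$\hat H_v=\operatorname{diag}(H_u)_{u\in\mathcal Cv},\qquad H_v=\hat H_vA_{\mathcal Cv}.$$
By (1), these matrices are isometries. The leaf covariance is
$$\Sigma=L_0^\star+\dots+L_t^\star,\qquad L_s^\star=\operatorname{diag}(H_vQ_vH_v^T)_{v\in\mathcal V_s}.$$
Let $\mathcal D_s$ be the space of symmetric block diagonal matrices with one block for the leaves below each $v\in\mathcal V_s$. Given weights $\lambda_0>\dots>\lambda_t\ge0$, the SDP of [1] is
$$\begin{aligned}\min\ \ &\textstyle\sum_{s=0}^t\lambda_s\operatorname{tr}L_s\\ \text{s.t.}\ \ &\textstyle\sum_sL_s=\Sigma,\quad L_s\in\mathcal D_s,\quad L_s\succeq0,\\ &L_{s-1}\preceq ML_s\quad(1\le s\le t-1).\end{aligned}\tag{2}$$
Let $M_\star$ be the least $M\ge0$ for which the true decomposition is feasible. By (1), it is at most $\max_v\lambda_{\max}(Q_v)/\min_v\lambda_{\min}(Q_v)$.

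## IV. Analysis of the Covariance Decomposition SDP

### A. Reduction to a Parent and Its Children

In this section $A$ is a matrix of full column rank $k$, formed by stacking blocks $A_i\in\mathbb R^{n_i\times k}$, $i=1,\dots,q$. The following terminology and lemma are from [3].

*Definition 2:* The matrix $A$, or its column space, is *realizable* if there is $Y\succeq0$ with $YA=0$ and diagonal blocks $Y_{ii}=I_{n_i}$.

*Lemma 1:* If $A$ is not realizable, there is a symmetric block diagonal $D$ such that $\operatorname{tr}D<0$ and $x^TDx>0$ for all nonzero $x\in\ker A^T$.

*Proof:* The block diagonal parts of the matrices $Y\succeq0$ with $YA=0$ form a convex cone. It is closed, because the block diagonal part determines $\operatorname{tr}Y$ and so bounds $Y$. Separating $I$ from this cone gives a block diagonal $D$ with negative trace that is nonnegative on $\ker A^T$. Now add a small positive multiple of $I$. ∎

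The first half of the next statement is [1, Lem. 1], whose proof is only outlined there. We give a proof, together with the converse.

*Proposition 1:* If $M\ge M_\star$ and every $A_{\mathcal Cv}$ is realizable, then (2) recovers the process. If $M>M_\star$ and some $A_{\mathcal Cv}$ is not realizable, then the true decomposition is not optimal.

*Proof:* Take a feasible point. For $v\in\mathcal V_s$ with $s<t$, let $S_v\succeq0$ be the principal submatrix of $L_0+\dots+L_s$ indexed by the leaves below $v$. Summation by parts shows that the objective equals
$$\lambda_t\operatorname{tr}\Sigma+\sum_{s<t}(\lambda_s-\lambda_{s+1})\sum_{v\in\mathcal V_s}\operatorname{tr}S_v .$$
At the true decomposition, $S_v^\star=H_v\operatorname{Cov}(x_v)H_v^T$. The constraints force $S_v-S_v^\star$ to be block diagonal, with one block for each child of $v$.

Let $Y_v$ realize $A_{\mathcal Cv}$, and put $\tilde Y_v=I-\hat H_v\hat H_v^T+\hat H_vY_v\hat H_v^T$. This matrix is positive semidefinite, has identity diagonal blocks, and annihilates $H_v$. Hence
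$$\operatorname{tr}(S_v-S_v^\star)=\langle\tilde Y_v,S_v-S_v^\star\rangle=\langle\tilde Y_v,S_v\rangle\ge0,$$
so the true decomposition is optimal.

At any optimum equality holds for all $v$, and so $\tilde Y_v(S_v-S_v^\star)=0$. The diagonal blocks of this equation give $S_v=S_v^\star$. The block of $L_s$ at $v$ is $S_v$ minus the corresponding submatrix of $S_{\mathcal Pv}$, with nothing subtracted at the root. Thus $L_s=L_s^\star$ for $s<t$, and then also for $s=t$.

For the converse, suppose that $A=A_{\mathcal Cv}$ is not realizable, where $v\in\mathcal V_s$. Take $D=\operatorname{diag}(D_u)$ from Lem. 1 and fix $\rho\in(0,1)$. For small $\eta>0$,
$$\rho AQ_vA^T+\eta D\succeq0,\qquad-\rho Q_u\preceq\eta D_u\preceq\rho Q_u\quad(u\in\mathcal Cv).$$
The first inequality follows by taking the Schur complement of the block on $\ker A^T$.

Add $\eta\hat H_vD\hat H_v^T$ to $L_s^\star$ and subtract it from $L_{s+1}^\star$. The resulting matrices $L_j\in\mathcal D_j$ sum to $\Sigma$ and satisfy $L_j\succeq(1-\rho)L_j^\star$. For $1\le j\le t-1$,
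$$L_{j-1}\preceq(1+\rho)L_{j-1}^\star+\rho L_j^\star\preceq\frac{(1+\rho)M_\star+\rho}{1-\rho}L_j .$$
They are therefore feasible when $\rho$ is small. The objective has changed by $\eta(\lambda_s-\lambda_{s+1})\operatorname{tr}D<0$. ∎

### B. A Matrix Balance Condition

The matrices $|A_i|$ depend nonlinearly on the basis of $\mathbb R^k$, so we must first choose a basis. We use a matrix form of Lewis's normalization for subspaces of $\ell_1$ [12]. The contraction argument below is adapted from Cohen and Peng [13].

*Lemma 2:* There is an invertible $G_\star$, unique up to an orthogonal factor on the right, such that $\sum_i|A_iG_\star|=I$. The number $\nu(A)=\max_i\|A_iG_\star\|$ satisfies
$$\nu(A)=\min_{G\text{ invertible}}\ \frac{\max_i\|A_iG\|}{\lambda_{\min}\big(\sum_i|A_iG|\big)}.\tag{3}$$

*Proof:* For $X\succ0$ define
$$\Psi(X)=\Big(\sum_iA_i^T(A_iXA_i^T)^{-1/2}A_i\Big)^{-1},$$
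where each inverse square root is taken on the column space of $A_i$. The singular value decomposition of $A_iG$ gives
$$G^T\Psi(GG^T)^{-1}G=\sum_i|A_iG|.\tag{4}$$
The map $\Psi$ preserves the semidefinite order, because the square root is operator monotone. Also $\Psi(aX)=\sqrt a\,\Psi(X)$ for $a>0$. It is therefore a contraction with ratio $1/2$ for the complete metric
$$\operatorname{dist}(X,X')=\min\{a\ge0:e^{-a}X\preceq X'\preceq e^aX\}.$$
Let $X_\star$ be its unique fixed point. By (4), $\sum_i|A_iG|=I$ exactly when $GG^T=X_\star$.

To prove (3), scale $G$ so that the denominator is one, and put $X=GG^T$. Then (4) gives $\Psi(X)\preceq X$. The iterates of $\Psi$ starting from $X$ decrease to $X_\star$, so $X_\star\preceq X$. Hence $\|A_iG_\star\|\le\|A_iG\|$ for every $i$. ∎

The proof also shows how to compute $\nu(A)$, since the iteration $X\mapsto\Psi(X)$ converges geometrically.

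*Definition 3:* The matrix $A$ is *balanced* if
$$|A_iG_\star|\preceq\sum_{j\ne i}|A_jG_\star|\quad\text{for all }i,$$
or equivalently if $\nu(A)\le1/2$.

The next proposition is the main step. The device of diagonalizing the separating matrix within its blocks comes from [3].

*Proposition 2:* Every balanced matrix is realizable.

*Proof:* Replace $A$ by $AG_\star$. We may assume that each $A_i$ has full row rank. Indeed, we can replace $\mathbb R^{n_i}$ by the column space of $A_i$, and afterwards extend $Y$ by the identity on the orthogonal complements. Put
$$W_i=(A_iA_i^T)^{1/2},\quad W=\operatorname{diag}(W_i),\quad B=W^{-1/2}A,\quad P=BB^T.$$
Then $B^TB=\sum_i|A_i|=I$, so $P$ is an orthogonal projection. Its diagonal blocks are $P_{ii}=W_i$, and $0\prec W_i\preceq I/2$.

Suppose that $A$ is not realizable, and take $D$ from Lem. 1. The matrix $D'=W^{-1/2}DW^{-1/2}$ is block diagonal and nonnegative on $\ker B^T=\ker P$. Choose an orthonormal basis in each block so that $D'$ is diagonal, with entries $\delta_a$. In this basis put $p_a=P_{aa}=W_{aa}\in(0,1/2]$. Then
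$$\operatorname{tr}D=\operatorname{tr}(D'W)=\sum_a\delta_ap_a .$$

Let $S=\{a:\delta_a<0\}$, and let $E$ be the matrix with columns $e_a$, $a\in S$. Put $B_S=E^TB$ and $P_S=B_SB_S^T$. For $\eta>0$ consider
$$Z=(I-P)E\,(P_S+\eta I)^{-1}E^T(I-P).$$
This matrix is positive semidefinite with range in $\ker P$, so $\sum_a\delta_aZ_{aa}\ge0$.

If $a\notin S$, put $b=B^Te_a$. Then $E^T(I-P)e_a=-B_Sb$, and
$$Z_{aa}=b^TB_S^T(B_SB_S^T+\eta I)^{-1}B_Sb\le\|b\|^2=p_a .$$
If $a\in S$, then $Z_{aa}=[\varphi(P_S)]_{aa}$, where $\varphi(x)=(1-x)^2/(x+\eta)$. This function is convex on $[0,\infty)$. Jensen's inequality, applied to the spectral decomposition of $P_S$, gives $Z_{aa}\ge\varphi(p_a)$.

Combining the two bounds and letting $\eta\to0$, we obtain
$$0\le\sum_{a\notin S}\delta_ap_a+\sum_{a\in S}\delta_a\frac{(1-p_a)^2}{p_a}\le\sum_a\delta_ap_a=\operatorname{tr}D .$$
The second inequality uses $p_a\le1/2$ and $\delta_a<0$ on $S$. This contradicts $\operatorname{tr}D<0$. ∎

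We can now state our first main result.

*Theorem 1:* Consider an MAR process with arbitrary state dimensions.

(a) If $M\ge M_\star$ and $A_{\mathcal Cv}$ is balanced for every non-leaf $v$, then (2) recovers the process.

(b) Suppose that $M>M_\star$ and (2) recovers the process. Then $A_{\mathcal Cv}$ is balanced at every $v$ where the matrices $A_u^TA_u$, $u\in\mathcal Cv$, are simultaneously diagonalizable by congruence. This includes every non-leaf vertex with $n_v=1$ and every vertex with two children.

*Proof:* Part (a) follows from Props. 1 and 2.

For (b), Prop. 1 shows that $A=A_{\mathcal Cv}$ is realized by some $Y$. Write $Y^{1/2}=[\,O_1\ \cdots\ O_q\,]$. The $O_i$ are isometries and $\sum_iO_iA_i=0$, so
$$\|A_ix\|\le\sum_{j\ne i}\|A_jx\|\quad\text{for all }x\text{ and }i.\tag{5}$$
Choose an invertible $G$ that makes every $|A_iG|$ diagonal, and rescale its columns so that $\sum_i|A_iG|=I$. Applying (5) to the columns of $G$ gives the inequalities of Def. 3. ∎

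### C. Discussion of the Balance Condition

*Scalar states.* When $k=1$, the factor $G_\star$ is a scalar and cancels from Def. 3. Thm. 1(a) therefore contains [1, Thm. 2]. Part (b) shows that the constant $1/2$ cannot be increased.

*Coherence.* If $A^TA=I$, the block coherence of [3] is $\mu=\max_i\|A_i\|^2$. Since $|A_i|\succeq A_i^TA_i/\sqrt\mu$, taking $G=I$ in (3) gives
$$\nu(A)\le\mu .$$
Thus Thm. 1 also contains the condition $\mu<1/2$.

The gap between the two conditions is unbounded in every state dimension. Suppose that, in some basis of $\mathbb R^k$, one child has $\|A_1\|=a\ge2$ and the others satisfy $I\preceq|A_j|\preceq2I$. Then:

- The coherence is at least $a^2/(a^2+4(q-1))$, so the coherence condition requires $a<2\sqrt{q-1}$.
- By (3), $\nu(A)\le a/(q-1)$, so $A$ is balanced whenever $a\le(q-1)/2$.
- By (5), $A$ is not realizable when $a>2(q-1)$.

The permitted gain thus rises from order $\sqrt q$ to the optimal order $q$. For $a=q^{3/4}$ and $q\to\infty$, we have $\mu\to1$ and $\nu\to0$.

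*Remark:* The basis in Def. 3 cannot be chosen arbitrarily. Let $k=q=3$, $z=(1,1,1)^T$, $T=zz^T+\eta I$, and $A_i=T(I+e_ie_i^T)T$. Then $|A_i|\preceq\sum_{j\ne i}|A_j|$. If $A$ were realizable along a sequence $\eta\downarrow0$, we could cancel the right factor $T$ from $\sum_iO_iA_i=0$ and pass to a convergent subsequence of isometries. This would give $\sum_i(O_iz)(z+e_i)^T=0$, which is impossible because the vectors $z+e_i$ are linearly independent.

## V. Analysis for Random Models

Taking traces in $\sum_i|A_iG_\star|=I$ shows that balance requires $k\le\frac12\sum_in_i$. We now show that typical models can have larger states. Put
$$m=\sum_in_i,\qquad N=\sum_in_i^2,\qquad d=m-k.$$
A uniformly random $k$-dimensional subspace of $\mathbb R^m$ has the law of the kernel of a $d\times m$ standard Gaussian matrix $V=[\,V_1\ \cdots\ V_q\,]$. This kernel is realizable exactly when there is a matrix $\Xi$ with
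$$\Xi\succeq0,\qquad V_i^T\Xi V_i=I_{n_i}\quad(i=1,\dots,q).\tag{6}$$
The letters $C$ and $c$ denote positive universal constants whose values may change from line to line.

### A. Probabilistic Tools

For a random matrix, write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Write $\xi\le_{\rm cx}\zeta$ if $\mathbb Ef(\xi)\le\mathbb Ef(\zeta)$ for all convex $f\ge0$. This relation is preserved by linear maps and by forming tuples of independent vectors. Let $\Gamma$ be an $h\times n$ standard Gaussian matrix, and let $g,g'$ be standard Gaussian vectors.

**G1.** If $n\le h$, all singular values of $\Gamma$ are within $\sqrt n+\tau$ of $\sqrt h$ with probability at least $1-2e^{-\tau^2/2}$. For any $n$, any fixed $B$ and $1\le p\le h$, Chevet's inequality and Gaussian concentration give $\|\Gamma B\|_p\le C(\sqrt h\|B\|+\|B\|_F)$. See [14].

**G2.** A centered Gaussian vector with covariance at most $a^2I$ is $\le_{\rm cx}ag'$. If $T$ is an $a$-Lipschitz map between Euclidean spaces, then $T(g)-\mathbb ET(g)\le_{\rm cx}\frac\pi2ag'$. The second statement follows from the first and the Maurey–Pisier inequality [15].

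**G3.** A uniformly random $h\times n$ isometry $\Omega$ satisfies $\Omega\le_{\rm cx}\sqrt{3/h}\,\Gamma$.

To verify G3, write $\Gamma=\Omega|\Gamma|$, where the factors are independent and $\mathbb E|\Gamma|=\kappa I$. We have $\mathbb E\operatorname{tr}|\Gamma|^2=hn$ and $\mathbb E\operatorname{tr}|\Gamma|^4=hn(h+n+1)\le3h^2n$, so Hölder's inequality gives $\kappa\ge\sqrt{h/3}$. Now apply Jensen's inequality to $\Omega=\mathbb E[\Gamma/\kappa\mid\Omega]$, and use G2.

We also use two published results. The first is the case $c=4$ of the key lower estimate in [16].

*Theorem 2 (Haagerup and Thorbjørnsen [16]):* Let $a_\alpha$ be finitely many matrices with $\sum a_\alpha^*a_\alpha=4I$ and $\sum a_\alpha a_\alpha^*=I$. Let $Y_\alpha$ be independent $\ell\times\ell$ matrices with independent centered complex Gaussian entries of variance $1/\ell$. Then $S=\sum a_\alpha\otimes Y_\alpha$ satisfies
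$$\mathbb E\exp(-\tau S^*S)\preceq\exp(-\tau+25\tau^2/\ell)\,I\qquad(0\le\tau\le\ell/8).$$

We need the following consequence. If the $a_\alpha$ are $y\times x$ matrices with $\sum a_\alpha^*a_\alpha=4I$ and $\sum a_\alpha a_\alpha^*\preceq I$, then
$$\mathbb P\big(\sigma_{\min}(S)^2\le1/2\big)\le(y/4+1)\,\ell\,e^{-\ell/400}.\tag{7}$$
To see this, let $x'=\lfloor y/4\rfloor+1$, which exceeds $x$ because $4x\le y$. Pad the $a_\alpha$ with zeros to size $4x'\times x'$, and put $\Delta=I-\sum a_\alpha a_\alpha^*$. Adjoin the coefficients $(x'-x)^{-1/2}\Delta^{1/2}e_je_l^T$ for $j\le4x'$ and $x<l\le x'$. Since $\operatorname{tr}\Delta=4(x'-x)$, the enlarged family satisfies both hypotheses of Thm. 2. The original $S^*S$ is a principal submatrix of the new one. Markov's inequality for the trace, with $\tau=\ell/100$, gives (7).

*Theorem 3 (Bandeira, Boedihardjo and van Handel [17, Thm. 2.1]):* Let $X=X_0+\sum g_\alpha X_\alpha$, where the coefficients are self-adjoint $n\times n$ matrices, $n\ge2$, and the $g_\alpha$ are independent standard Gaussians. Let $X_{\rm free}=X_0\otimes1+\sum X_\alpha\otimes s_\alpha$ for a free semicircular family $(s_\alpha)$. Put $\sigma^2=\|\sum X_\alpha^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-\tau^2}$, every eigenvalue of $X$ is within
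$$C\big(\sqrt{\upsilon\sigma}\,(\log n)^{3/4}+\upsilon\tau\big)$$
of the spectrum of $X_{\rm free}$.

### B. Construction of the Certificate

Assume that $d\ge C_0\sqrt N$, where $C_0$ is a sufficiently large universal constant. Put $\ell=\lceil\sqrt d\,\rceil$. Call a block *large* if $n_i\ge\ell$, and *small* otherwise.

We make two changes, each of which can only make (6) harder to satisfy. First, append independent Gaussian columns to each large block until its size is a multiple of $\ell$. This multiplies $N$ by at most four, and we keep the symbols $n_i,m,N$ for the new values. Second, keep only $2h$ rows of $V$, where $h$ is a multiple of $2\ell$ and $d/4\le h\le d/2$.

After rescaling, $V_i$ consists of two stacked $h\times n_i$ matrices $F_i$ and $F_i'$ with independent $\mathcal N(0,1/h)$ entries. Put $\varepsilon=\sqrt N/h\le8/C_0$. Then
$$n_i\le\varepsilon h,\qquad q\le N\le h^2,\qquad h\ge1/\varepsilon .$$
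We may therefore take $\varepsilon$ as small, and $h$ as large, as we need.

Let $\mathcal E$ be the event that all singular values of all $F_i$ and $F_i'$ lie in $[1/2,3/2]$. By G1, $\mathbb P(\mathcal E)\ge1-e^{-ch}$.

Write $F_i=\Phi_i|F_i|$ and $F_i'=\Omega_i|F_i'|$. All these factors are independent, and $\Phi_i,\Omega_i$ are uniformly random isometries. Perturbing the identity, and exploiting the independence of lengths and directions, are ideas from the scalar arguments of [6], [18]. Here we place the perturbation in an off-diagonal block of $\Xi$. This leads to the linear map
$$K:\bigoplus_i\mathbb R^{n_i\times n_i}\to\mathbb R^{h\times h},\qquad K(X)=\sum_i\Phi_iX_i\Omega_i^T,$$
where both spaces carry the Frobenius norm.

*Lemma 3:* With probability at least $1-e^{-c\sqrt h}$, we have $\sigma_{\min}(K)\ge1/10$.

*Proof:* Let $J(X)=\sum_i\Phi_iX_iF_i'^T$. Its matrix is $[\,\Phi_1\otimes F_1'\ \cdots\ \Phi_q\otimes F_q'\,]$. Since $K(X)=J\big((X_i|F_i'|^{-1})_i\big)$, on $\mathcal E$ it suffices to prove $\sigma_{\min}(J)\ge1/5$.

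Let $\Phi=[\,\Phi_1\ \cdots\ \Phi_q\,]$ and $B=\operatorname{diag}(\sqrt{n_i/h}\,I_{n_i})$. Then $\|B\|\le\sqrt\varepsilon$ and $\|B\|_F=\varepsilon\sqrt h$. By G3 and G1, $\|\Phi B\|_h\le C\sqrt\varepsilon$. Markov's inequality shows that, with probability at least $1-e^{-h}$,
$$\sum_i\frac{n_i}h\Phi_i\Phi_i^T\preceq C\varepsilon I.\tag{8}$$
Fix such a $\Phi$. Write $J=[\,J_1\ J_2\,]$, where $J_1$ contains the large blocks and $J_2$ the small ones. If either part is empty, omit the corresponding step below.

*Large blocks.* Let $\hat F_i$ be the $(h/2)\times n_i$ complex matrix whose real and imaginary parts are the upper and lower halves of $F_i'$. For real $X$, replacing each $F_i'$ by $\hat F_i$ does not change $\|J_1(X)\|_F$.

Cut each $\hat F_i$ into $\ell\times\ell$ blocks. Twice the complex version of $J_1$ then has the form of $S$ in (7), with coefficients
$$a_{ijl}=2\sqrt{2\ell/h}\,(\Phi_i\otimes e_je_l^T)\,\pi_i,\qquad j\le\frac h{2\ell},\quad l\le\frac{n_i}\ell .$$
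Here $\pi_i$ selects the $i$th summand of the domain. By (8),
$$\sum a_{ijl}^*a_{ijl}=4I,\qquad\sum a_{ijl}a_{ijl}^*=8\sum_{i\text{ large}}\frac{n_i}h\Phi_i\Phi_i^T\otimes I\preceq I .$$
So (7) gives $\sigma_{\min}(J_1)^2\ge1/8$ with probability at least $1-h^2e^{-\ell/400}$. Fix the large $F_i'$ so that this holds and $\|F_i'\|\le3/2$. The latter requirement excludes probability at most $e^{-ch}$.

*Small blocks.* We have $J_2=\sum g_\alpha B_\alpha$, where $B_\alpha=h^{-1/2}(\Phi_i\otimes e_je_l^T)\pi_i$ for $i$ small, $j\le h$ and $l\le n_i$. These coefficients satisfy
$$\sum B_\alpha^TB_\alpha=I,\qquad\sum B_\alpha B_\alpha^T\preceq C\varepsilon I,\qquad\sum B_\alpha^TJ_1J_1^TB_\alpha\preceq C\varepsilon I.\tag{9}$$
The second bound follows from (8). The third sum is block diagonal, with $i$th block
$$\Phi_i^T\Big(\sum_{j\text{ large}}\frac{\|F_j'\|_F^2}h\Phi_j\Phi_j^T\Big)\Phi_i\otimes I .$$
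Its bound follows from (8) and $\|F_j'\|_F^2\le9n_j/4$.

Represent the semicircular family on Fock space as $s_\alpha=\theta_\alpha+\theta_\alpha^*$, where $\theta_\alpha^*\theta_\beta=\delta_{\alpha\beta}1$. The free counterpart of $J$ is
$$J_{\rm free}=[\,J_1\otimes1\ \ \ \Lambda+\Lambda'\,],\qquad\Lambda=\sum B_\alpha\otimes\theta_\alpha,\quad\Lambda'=\sum B_\alpha\otimes\theta_\alpha^* .$$
By (9), $\Lambda^*\Lambda=I$, $\|\Lambda'\|\le C\sqrt\varepsilon$ and $\|(J_1^T\otimes1)\Lambda\|\le C\sqrt\varepsilon$. Hence, for every unit vector $\xi$,
$$\|J_{\rm free}\xi\|\ge(1/8-C\sqrt\varepsilon)^{1/2}-C\sqrt\varepsilon\ge1/3 .$$

Apply Thm. 3 to
$$X=\begin{bmatrix}I&J\\J^T&0\end{bmatrix}.$$
For real $z\ne1$, a Schur complement shows that $X-zI$ is invertible exactly when $J^TJ+z(1-z)I$ is invertible. The same holds for the free operators. Since $z(1-z)>-1/9$ on $[-1/10,1/10]$, the spectrum of $X_{\rm free}$ avoids this interval.

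The dimension of $X$ is at most $2h^2$, and $\sigma=1$ by (9). The $B_\alpha$ are mutually orthogonal with $\|B_\alpha\|_F^2\le\ell/h$, so $\upsilon^2\le2\ell/h\le Ch^{-1/2}$. Take $\tau$ to be a small constant times $h^{1/4}$. The distance in Thm. 3 is then at most $1/20$. With probability at least $1-e^{-c\sqrt h}$, therefore, $X$ has no eigenvalue in $[-1/20,0]$. In that case $J^TJ$ has no eigenvalue in $[0,21/400]$, and $\sigma_{\min}(J)\ge1/5$.

Adding the exceptional probabilities completes the proof. ∎

*Proposition 3:* If $d\ge C_0\sqrt N$, then (6) has a solution with probability at least $1-e^{-c\sqrt d}$.

*Proof:* After the reductions above, we look for a solution of the form
$$\Xi=\frac12\begin{bmatrix}I&\Theta\\\Theta^T&I\end{bmatrix}.$$
This matrix is positive semidefinite if $\|\Theta\|\le1$.

Let $R_i$ and $R_i'$ be $|F_i|$ and $|F_i'|$ with their eigenvalues clipped to $[1/2,3/2]$. Put
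$$T_i=R_i^{-1}\Big(I-\tfrac12(R_i^2+R_i'^2)\Big)R_i'^{-1}.$$
On $\mathcal E$ no clipping occurs, and the equations in (6) hold provided that $\Phi_i^T\Theta\Omega_i=T_i$ for all $i$. This system is $K^T\Theta=T$. On the event $\mathcal G=\{\sigma_{\min}(K)\ge1/10\}$, let $\Theta=K(K^TK)^{-1}T$ be its solution of least Frobenius norm. Off $\mathcal G$, put $\Theta=0$. It remains to bound $\|\Theta\|$.

We use three properties of $T$. First, it is independent of all the $\Phi_i$ and $\Omega_i$. Second, it is a $C$-Lipschitz function of $(F_i,F_i')_i$ in the Frobenius norm. Indeed, $F\mapsto|F|$ is $\sqrt2$-Lipschitz [19], clipping is a projection onto a convex set, and the clipped matrices and their inverses have spectral norm at most two. Third, $\mathbb ET_i=\beta_iI$ by invariance under orthogonal conjugation, and G1 gives
$$|\beta_i|\le C\,\mathbb E\big(\|R_i-I\|+\|R_i'-I\|\big)\le C\sqrt{n_i/h}.$$

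Let $O_i$ be independent uniformly random $n_i\times n_i$ orthogonal matrices. Replacing $\Omega_i$ by $\Omega_iO_i^T$ changes neither the joint law of the factors nor the singular values of $K$. It turns the system into $\Phi_i^T\Theta\Omega_i=T_iO_i$. Thus $\Theta$ has the law of
$$\mathbf 1_{\mathcal G}\,K(K^TK)^{-1}(T'+T''),\qquad T_i'=(T_i-\beta_iI)O_i,\quad T_i''=\beta_iO_i,$$
where $(T',T'')$ is independent of $K$.

Let $Z=\operatorname{diag}(Z_i)$ have standard Gaussian $n_i\times n_i$ blocks, independent of each other and of everything above. Applying G2 conditionally on the $O_i$ gives $T'\le_{\rm cx}Ch^{-1/2}Z$. By G3 and the bound on $\beta_i$, also $T''\le_{\rm cx}Ch^{-1/2}Z$. For each fixed $K$ in $\mathcal G$, G2 gives $(K^TK)^{-1}Z\le_{\rm cx}100Z$.

Take $p=\sqrt h$, and let $\Gamma,\Gamma'$ be further independent $h\times m$ standard Gaussian matrices. Then
$$\begin{aligned}\|\Theta\|_p&\le Ch^{-1/2}\Big\|\sum_i\Phi_iZ_i\Omega_i^T\Big\|_p\le Ch^{-3/2}\|\Gamma Z\Gamma'^T\|_p\\&\le Ch^{-1}\|\Gamma Z\|_p\le Ch^{-1/2}\|Z\|_p+Ch^{-1}\big(\mathbb E\|Z\|_F^p\big)^{1/p}.\end{aligned}$$
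The first inequality uses the preceding comparisons and the triangle inequality. The second uses G3 twice. The last two use G1, together with $\|\Gamma Z\|_F\le\sqrt h\|\Gamma Z\|$.

By G1 and a union bound over at most $h^2$ blocks,
$$\|Z\|_p\le C\big(\sqrt{\varepsilon h}+\sqrt{\log h}+\sqrt p\big).$$
Gaussian concentration gives $(\mathbb E\|Z\|_F^p)^{1/p}\le C(\varepsilon h+\sqrt p)$. Therefore
$$\|\Theta\|_p\le C(\sqrt\varepsilon+h^{-1/4})\le1/e,$$
and Markov's inequality gives $\mathbb P(\|\Theta\|>1)\le e^{-\sqrt h}$. Combine this with Lem. 3 and the bound for $\mathcal E$. ∎

### C. Recovery of Random Models

For a non-leaf vertex $v$, put
$$d_v=\sum_{u\in\mathcal Cv}n_u-n_v,\qquad N_v=\sum_{u\in\mathcal Cv}n_u^2 .$$
Our second main result is the following.

*Theorem 4:* There are universal constants $C_0,c>0$ with the following property. Fix any tree, state dimensions and covariances $Q_v\succ0$. Suppose that each $A_{\mathcal Cv}$ is a uniformly random isometry, and that $M>M_\star$.

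(a) If $d_v\ge C_0\sqrt{N_v}$ for every non-leaf $v$, then (2) recovers the process with probability at least $1-\sum_ve^{-c\sqrt{d_v}}$, where the sum is over the non-leaf vertices.

(b) If $d_v\le\sqrt{N_v}$ for some non-leaf $v$, then almost surely (2) does not recover the process.

*Proof:* Part (a) follows from Props. 1 and 3 and a union bound.

For (b), by Prop. 1 it suffices to show that (6) is almost surely infeasible when $d^2\le N$. This is clear if $d=0$. Otherwise, consider the pairs $(\Xi,V)$ with $\Xi$ symmetric and $V_i^T\Xi V_i=I$ for all $i$. At such a pair, moving $V_i$ in the direction $V_iS_i$, with $S_i$ symmetric, changes the $i$th left-hand side at rate $2S_i$. The defining equations therefore have surjective derivative, and the pairs form a manifold of dimension
$$dm+\tfrac12(d^2+d)-\tfrac12(N+m).$$
This is less than $dm$, since $d^2\le N$ and $d<m$. The projection of the manifold to the space of matrices $V$ thus has measure zero. ∎

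*Remark:* For a vertex with $q$ children of dimension $n$, the certificate exists with high probability up to parent dimension $(q-C_0\sqrt q)n$. It almost surely does not exist from dimension $(q-\sqrt q)n$ onward. This holds uniformly in $n$, including when $q$ is fixed and $n$ grows. The coherence condition cannot hold beyond $qn/2$.

## VI. Conclusions

The balance condition of [1] extends to vector-valued states once the gains are expressed in the basis of Lem. 2. The resulting condition is computable by a contraction and includes both the scalar and the coherence conditions. For random gains, the SDP recovers states whose dimension is nearly the total dimension of their children, and the necessary deficit has order $\sqrt{N_v}$.

Balance is not necessary at a general vertex, as Thm. 4 shows, and a simple exact characterization of realizability remains open. So does the sharp constant in Thm. 4 for vector-valued children. Our results concern the exact leaf covariance and do not address the approximate SDP of [1].
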